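\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{condition}{Condition}

\newcommand{\vc}[1]{{\mathbf{#1}}}
\newcommand{\ep}{{\mathbb{E}}}
\newcommand{\pr}{{\mathbb{P}}}
\newcommand{\suc}{{\rm suc}}
\newcommand{\Po}{{\rm Po}}
\newcommand{\err}{{\rm err}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\ha}{\hat{a}}

\begin{document}

\title{The capacity of non-identical \\ noisy non-adaptive group testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study exact recovery in non-adaptive group testing when the tests are noisy and the items are defective independently with unequal probabilities. The items may also be of finitely many kinds, which affect a test differently. We assume that the largest probability tends to zero and that the expected number $\mu$ of defectives is at least a fixed power of the population size. The noise belongs to a class of full-support channels that contains symmetric noise, noisy dilution and saturating counts. We prove that the optimal number of tests is $(c+o(1))\mu\ln\mu$, where $c$ is the value of an infinite linear programme determined by the channel and the limiting profile of the probabilities. The converse is strong and holds for every design, and the threshold is attained with near-linear time decoding. For items of one kind and a channel with a unique optimal pool load, we decide exactly when the Shannon bound is attained, and show that sorting items into bins of similar probability can be strictly suboptimal.
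\end{abstract}

\section{Introduction and notation}

\subsection{The noisy Probabilistic group testing problem}

The aim of group testing, which goes back to Dorfman \cite{dorfman}, is to identify the few defective members of a population $\{1,\ldots,n\}$ by testing pools of items. We use the Probabilistic model of Li et al.\ \cite{li} and of Kealy, Johnson and Piechocki \cite{kjp}. Item $i$ is defective with a known probability $p_i$, independently of the others, and $U_i$ is the indicator of this event. Our designs are non-adaptive, so all $T$ pools are fixed in advance. Success means recovering $\vc{U}=(U_1,\ldots,U_n)$ exactly.

The application that motivates \cite{kjp} is spectrum sensing, with the $p_i$ supplied by a database. In that setting measurements are noisy and transmitters have unequal strengths, and we allow for both. Each item has a known \emph{kind} $g\in\{1,\ldots,G\}$. A test returns a reading from a finite alphabet. A pool without defectives gives a reading with law $W_0$, and each defective of kind $g$ passes the reading through a Markov kernel $M_g$. Thus a pool with $k_g$ defectives of each kind $g$ gives a reading with law
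$$W_k=W_0M_1^{k_1}\cdots M_G^{k_G}.$$
Given $\vc{U}$, the readings $Y_1,\ldots,Y_T$ are independent. We write $e_g$ for the $g$th unit vector, $|k|=\sum_g k_g$, and $\|\cdot\|$ for total variation distance. Information is measured in nats.

\begin{condition}[Channel]\label{cond:channel}
The channel does not depend on $n$, and the kernels commute. For each $g$, the laws $W_0$ and $W_{e_g}$ are distinct and give positive probability to every reading. There are a law $W_\infty$ and a constant $0<\rho<1$ such that $\|W_k-W_\infty\|=O(\rho^{|k|})$.
\end{condition}

The following models satisfy Condition \ref{cond:channel}.
\begin{enumerate}
\item \emph{Standard noise.} The usual binary outcome is sent through a channel whose two output laws $W_0\neq W_\infty$ have full support. Here $G=1$, and every row of the kernel $M$ equals $W_\infty$.
\item \emph{Noisy dilution.} As before, but a defective of kind $g$ registers only with probability $q_g>0$. Here $M_g=(1-q_g){\rm Id}+q_gM$.
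\item \emph{Saturating counts.} Each defective adds an independent non-negative integer to a background count, and the total is capped at a fixed level. The background has full support. The law of the increment depends on the kind, and gives the value $0$ a probability in $(0,1)$.
\end{enumerate}

Write $\mu=\sum_ip_i$ and $L_i=\ln(1/p_i)$. We call $\sum_{i\in S}p_i$ the \emph{mass} of a set $S$, and $a_i=L_i/\ln\mu$ the \emph{exponent} of item $i$. The \emph{profile} of kind $g$ is the measure $\nu_{n,g}=\sum_{i\text{ of kind }g}(p_i/\mu)\delta_{a_i}$.

\begin{condition}[Prior]\label{cond:prior}
As $n\to\infty$ we have $p_{\max}:=\max_ip_i\to0$, and $\mu\geq n^\theta$ for a fixed $\theta>0$. Each $\nu_{n,g}$ converges weakly to a measure $\nu_g$.
\end{condition}

The items with $p_i<n^{-2}$ have total mass at most $1/n$, so we discard them throughout. All exponents then lie in $[0,A]$, where $A=2/\theta$. In particular, convergence of the profiles can always be arranged by passing to a subsequence. We put $\nu=(\nu_1,\ldots,\nu_G)$ and $\bar a=\sum_g\int a\,d\nu_g$, so that $H(\vc{U})=(\bar a+o(1))\mu\ln\mu$.

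\subsection{Group testing capacity}

Capacity, as defined in \cite{bja,kjp}, is the limiting amount of information that can be learnt per test. It is convenient to express it through a threshold.

\begin{definition}\label{def:threshold}
A constant $c>0$ is the \emph{strong threshold} of a sequence of problems if, for every $\epsilon>0$:
\begin{enumerate}
\item all sequences of designs and decoders with $T\leq(c-\epsilon)\mu\ln\mu$ have $\pr(\suc)\to0$;
\item some sequence with $T\leq(c+\epsilon)\mu\ln\mu$ has $\pr(\suc)\to1$.
\end{enumerate}
The \emph{strong capacity} is then $\bar a/c$ nats per test.
\end{definition}

Two quantities describe a single pool. Its \emph{load} $\lambda\in[0,\infty)^G$ is the expected number of defectives of each kind that it contains. Let $\Po(\lambda)$ denote a vector of independent Poisson variables with these means. For $0\leq x\leq\lambda$ and $s\in[0,1]$, define
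\begin{align*}
I(\lambda,x)&=I(N';Y\mid N''), &&N'\sim\Po(x),\quad N''\sim\Po(\lambda-x),\quad Y\sim W_{N'+N''},\\
\phi_{g,s}(\lambda)&=-\ln\ep\, Z_{N,g}(s), &&N\sim\Po(\lambda),\quad Z_{k,g}(s)=\sum_yW_k(y)^sW_{k+e_g}(y)^{1-s},
\end{align*}
where $N'$ and $N''$ are independent. The first is the information that the pool carries about part of its contents when the rest is known. The second is a Chernoff exponent for deciding the status of one further item.

\begin{definition}\label{def:plan}
A \emph{plan} consists of finitely many \emph{classes} and finitely many \emph{pool types}. Class $j$ has a kind $g_j$, a mass $\alpha_j>0$, an exponent $\ha_j\geq0$ and a tilt $s_j\in[0,1]$. Type $\tau$ has a weight $c_\tau\geq0$ and loads $\lambda_{\tau j}\geq0$. For a set $S$ of classes put $\lambda_\tau(S)=\sum_{j\in S}\lambda_{\tau j}e_{g_j}$, and write $\lambda_\tau$ when $S$ contains every class. The plan is \emph{feasible} if
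\begin{align}
\sum_\tau c_\tau\lambda_{\tau j}\,\phi_{g_j,s_j}(\lambda_\tau)&\geq\alpha_j(1+s_j\ha_j)&&\text{for every class }j,\label{eq:R}\\
\sum_\tau c_\tau\, I(\lambda_\tau,\lambda_\tau(S))&\geq\sum_{j\in S}\alpha_j\ha_j&&\text{for every set }S.\label{eq:I}
\end{align}
It \emph{covers} $\nu$ if $\nu_g[x,\infty)\leq\sum\{\alpha_j:g_j=g,\ \ha_j\geq x\}$ for all $g$ and $x$. Its \emph{cost} is $\sum_\tau c_\tau$. Let $c(\nu)$ be the infimum of the costs of feasible plans that cover $\nu$.
\end{definition}

\begin{remark}
All the constraints are linear in the masses and weights. Hence $c(\nu)$ is the value of a linear programme with one variable for each possible class and each possible pool type. It does not involve $n$.
\end{remark}

\subsection{Main results}

For noiseless tests and identical items, the problem was settled by Coja-Oghlan et al.

\begin{theorem}[\cite{cghl}]\label{thm:old}
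Fix $\theta\in(0,1)$, and let the defective set be uniform among sets of size $\lceil n^\theta\rceil$. Noiseless non-adaptive testing has a sharp threshold at $\max\{(1-\theta)/\ln2,\ \theta/\ln^22\}\,n^\theta\ln n$ tests, which is attained in polynomial time.
\end{theorem}

Our main result, proved in Section \ref{sec:analysis}, does the same for noisy tests and non-identical items.

\begin{theorem}\label{thm:main}
Under Conditions \ref{cond:channel} and \ref{cond:prior}, we have $0<c(\nu)<\infty$, and $c(\nu)$ is the strong threshold. For each $\epsilon>0$, part 2 of Definition \ref{def:threshold} holds with a randomised decoder that uses $n(\ln n)^{O(1)}$ arithmetic operations, given the design.
\end{theorem}

For $G=1$ put $C_*=\max_\lambda I(\lambda,\lambda)$. Under standard noise this is the Shannon capacity of the noise channel, and the maximiser is unique. The capacity is at most $C_*$, which we call the \emph{Shannon bound}. Theorem \ref{thm:criterion} gives a necessary and sufficient condition for equality, and has the following consequence.

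\begin{corollary}\label{cor:main}
Assume Conditions \ref{cond:channel} and \ref{cond:prior}, with $G=1$ and $\bar a>0$, and suppose that $I(\lambda,\lambda)$ has a unique maximiser. There are explicit constants $0<a_{\rm lo}<a_{\rm hi}<\infty$, depending only on the channel, with the following properties.
\begin{enumerate}
\item If $\nu$ is supported on $[a_{\rm hi},\infty)$, then the capacity equals $C_*$.
\item If $\nu[0,a_{\rm lo})>0$, then the capacity is strictly less than $C_*$.
\item Let $a_{\rm lo}<a'<a_{\rm hi}<a''$. For all small enough $\alpha>0$, the profile $\alpha\delta_{a'}+(1-\alpha)\delta_{a''}$ has capacity $C_*$. No design that keeps the two groups of items in separate pools attains it.
\end{enumerate}
\end{corollary}

The adaptive algorithm of \cite{kjp} sorts the items into bins of similar probability and treats each bin alone. Part 3 shows that in our setting this can lose a constant factor.

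\section{Algorithms and existing results}

\subsection{Upper bounds on success probability}

For non-identical priors and noiseless tests, Li et al.\ \cite{li} showed that about $H(\vc{U})/\ln2$ tests are needed, and Johnson \cite{johnson} gave converses of strong type. These bounds also apply to adaptive testing, so they do not detect the cost of non-adaptivity. Bounds of the form \eqref{eq:I}, in which part of the defective set is revealed, go back to Malyutov \cite{malyutov}; see also \cite{atia}.

The second term in Theorem \ref{thm:old} comes from items that are hidden by other defectives in all their tests. The use of correlation inequalities to find such items is due to M\'ezard and Toninelli \cite{mezard} and Aldridge \cite{aldridge}, and was developed in \cite{cghl,bps}. With noise and identical sparse priors, exact thresholds have been published for particular random designs \cite{chen,spex}. The authors of \cite{spex} note that they have no matching converse for arbitrary designs. Hintze et al.\ \cite{hintze} treat arbitrary noisy designs at a constant common prevalence, by studying the error for one item when all the others are known. We use that quantity too.

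\subsection{Spatially coupled algorithms}

The optimal algorithm of \cite{cghl} and its noisy counterpart in \cite{spex} arrange items and tests along a line. They decode one block of items at a time by thresholding a score, and then correct the remaining errors iteratively. Our decoder has the same two stages. For non-identical priors, Li et al.\ \cite{li} analysed noiseless non-adaptive designs, one of which uses about $4e\mu\ln n$ tests. Lau, Scarlett and Sun \cite{lau} studied structured priors under approximate recovery.

\subsection{Summary of our contribution}

The proof rests on three steps.
\begin{enumerate}
\item We show that every successful design is close to a feasible plan. The main difficulty is \eqref{eq:R}. The tests containing a given item may overlap arbitrarily, and the best tilt depends on the random contents of those tests. A correlation inequality applied at a fixed tilt is therefore not enough. Lemma \ref{lem:local} overcomes this by splitting the tests into nearly independent batches and a remainder that can be saturated at constant cost.
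\item We pass from errors on single items to a strong converse by a self-bounding variance estimate (Lemma \ref{lem:few}).
\item We turn every feasible plan into a design. Within each pool the classes are stacked in some order, and this order fixes the offsets of the spatial coupling. Mixing over orders reaches every point of the region \eqref{eq:I}.
\end{enumerate}

\subsection{Wider context: multiple access channels}

The inequalities \eqref{eq:I} have the polymatroid structure familiar from multiple access channels \cite{tse}. We use the following theorem of Edmonds \cite{edmonds}.

\begin{theorem}[Edmonds]\label{thm:edmonds}
Let $F$ be a non-decreasing submodular function on the subsets of a finite set, with $F(\emptyset)=0$. Let $\mathcal{P}$ be the set of vectors $z\geq0$ with $\sum_{j\in S}z_j\leq F(S)$ for all $S$.
\begin{enumerate}
\item Each $z\in\mathcal{P}$ lies below a convex combination of the vectors $z^\pi_j=F(S^\pi_j\cup\{j\})-F(S^\pi_j)$. Here $\pi$ ranges over orderings, and $S_j^\pi$ is the set of elements that precede $j$.
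\item For $h\geq0$, $\max\{\sum_jz_j:z\in\mathcal{P},\ z\leq h\}=\min_S\{F(S)+\sum_{j\notin S}h_j\}$.
\end{enumerate}
\end{theorem}

We also need three standard facts from probability.
\begin{itemize}
\item \emph{Harris's inequality} \cite{harris}: non-negative increasing functions $f_r$ of independent Bernoulli variables satisfy $\ep\prod_r f_r\geq\prod_r\ep f_r$.
\item \emph{The Efron--Stein inequality} \cite[Theorem 3.1]{blm}: a function $X$ of independent variables satisfies $\Var X\leq\sum_v\ep(X-X^{(v)})_+^2$, where $X^{(v)}$ is obtained by resampling variable $v$.
\item \emph{Poisson approximation} \cite{barbour}: a sum of independent Bernoulli$(p_i)$ variables is within total variation distance $\max_ip_i$ of the Poisson law with the same mean.
\end{itemize}

\section{Analysis and new bounds}\label{sec:analysis}

\subsection{Properties of a single pool}

Write $O_{k,g}=\sum_y\min\{W_k(y),W_{k+e_g}(y)\}$ and $V_{x,k}=\ep\, W_{k+\Po(x)}$.

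\begin{lemma}\label{lem:pool}
There are constants $B$ and $C$, depending only on the channel, such that the following hold.
\begin{enumerate}
\item $|\ln(W_{k+e_g}(y)/W_k(y))|\leq B$, and likewise for $V_{x,k+e_g}/V_{x,k}$. The function $\ln Z_{k,g}(s)$ is convex and $B$-Lipschitz in $s$.
\item $Z_{k,g}(s)$ and $O_{k,g}$ are non-decreasing in $k$, and
$$0\leq-\ln Z_{k,g}(s)\leq-\ln O_{k,g}\leq\min\{B,C\rho^{|k|}\}.$$
Both $\phi_{g,s}(\lambda)$ and $I(\lambda,x)$ are non-increasing in $\lambda$, and $\phi_{g,s}(\lambda)\leq Ce^{-(1-\rho)|\lambda|}$.
\item We have
\begin{equation}\label{eq:psi}
\frac{\partial I(\lambda,x)}{\partial x_g}=\psi_g(\lambda,x):=\ep\, D(V_{x,N+e_g}\,\|\,V_{x,N}),\qquad N\sim\Po(\lambda-x),
\end{equation}
which is non-increasing in $x$. Hence the left side of \eqref{eq:I} is a non-decreasing submodular function of $S$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
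Choose $B$ with $e^{-B}W_0\leq W_{e_g}\leq e^BW_0$. These inequalities are preserved by applying kernels and by averaging, which gives part 1.

Increasing $k$ passes both $W_k$ and $W_{k+e_g}$ through the same kernel, so the monotonicity statements in part 2 follow from data processing. The bounds follow from $Z_{k,g}(s)\geq O_{k,g}\geq e^{-B}$ and $1-O_{k,g}=O(\rho^{|k|})$, together with Jensen's inequality and
\begin{equation}\label{eq:rho}
\ep\rho^{|N|}\leq e^{-(1-\rho)\ep|N|}.
\end{equation}
Inequality \eqref{eq:rho} holds both for Poisson counts and for sums of independent Bernoulli variables.

For part 3, only the term $\ep H(V_{x,N})$ in $I(\lambda,x)$ depends on $x$. Put $P=V_{x,N}$ and $P'=V_{x,N+e_g}$. Differentiating the law of $N$ contributes $\ep[H(P)-H(P')]$, and differentiating $V_{x,N}$ contributes $-\ep\sum_y(P'-P)\ln P$. The sum is $\ep D(P'\|P)$. For $x'\geq x$ we have $V_{x',k}=\ep\, V_{x,k+\Po(x'-x)}$, so monotonicity follows from the joint convexity of relative entropy.
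\end{IEEEproof}

In particular $|\lambda|\phi_{g,s}(\lambda)$ is bounded, so summing \eqref{eq:R} over $j$ shows that $c(\nu)>0$. Since $W_{e_g}\neq W_0$, both $I(e_g,e_g)$ and $\phi_{g,1/2}(e_g)$ are positive. Hence a class of mass $\delta$, exponent $A$ and tilt $1/2$ can be served by a pool type of its own, with load $e_g$ and weight $O(\delta)$. This shows that $c(\nu)<\infty$.

\begin{lemma}\label{lem:repair}
Let $0<\delta\leq1/2$. Suppose that a plan of cost $c$ and total mass $\alpha$ satisfies \eqref{eq:R} with the right side multiplied by $1-\delta$, and \eqref{eq:I} with $\delta$ subtracted from the right side. Raise every exponent by $\delta$, and for each kind add a class of mass $\delta$ and exponent $A$. The resulting classes belong to a feasible plan of cost $c+O(\delta(1+\alpha+c))$.
\end{lemma}

\begin{IEEEproof}
After raising the exponents, multiply the weights by $(1+\delta)/(1-\delta)$. This restores \eqref{eq:R}, and \eqref{eq:I} fails by at most $\delta(1+\alpha)$. By Theorem \ref{thm:edmonds}, there are numbers $z_j\leq\alpha_j\ha_j$ such that \eqref{eq:I} holds with $z_j$ in place of $\alpha_j\ha_j$, and $\sum_j(\alpha_j\ha_j-z_j)\leq\delta(1+\alpha)$. For each $j$, add a type containing only class $j$, with load $1$ and weight $(\alpha_j\ha_j-z_j)/I(e_{g_j},e_{g_j})$. Finally serve the new classes as above.
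\end{IEEEproof}

\subsection{Discarding large pools and overused items}\label{sec:discard}

We now begin the converse. In Sections \ref{sec:discard} to \ref{sec:converse} we suppose that, along some subsequence, there are designs and decoders with $T\leq c\mu\ln\mu$ and $\pr(\suc)$ bounded away from zero. We may take the designs to be deterministic. Our aim is to show that $c\geq c(\nu)$. Let $N_t$ be the vector counting the defectives in test $t$, and let $\lambda_t=\ep N_t$.

First delete the tests with $|\lambda_t|>2\ln\mu/(1-\rho)$. By \eqref{eq:rho}, replacing their readings by independent samples from $W_\infty$ changes $\pr(\suc)$ by $O(T\mu^{-2})=o(1)$. Now $\sum_t|\lambda_t|=O(\mu\ln^2\mu)$, so the items lying in more than $\omega:=\ln^3\mu$ tests have mass $o(\mu)$. Delete these items too. A decoder for the smaller population can sample their statuses and apply the corresponding kernels to the readings, so the success probability does not fall. We keep the original value of $\mu$, and the profiles have the same limits.

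From now on, every item lies in at most $\omega$ tests and every test has $|\lambda_t|=O(\ln\mu)$. A Chernoff bound gives $\pr(|N_t|\geq\omega-1)\leq\mu^{-10}$ for large $n$. We regard $Y_t$ as a function of $N_t$ and an independent noise variable $\xi_t$.

\begin{lemma}\label{lem:info}
Let $\lambda_t(S)$ be the load that a set $S$ of items places on test $t$. Uniformly in $S$,
$$\sum_{i\in S}p_iL_i\leq\sum_tI(\lambda_t,\lambda_t(S))+o(\mu\ln\mu).$$
\end{lemma}

\begin{IEEEproof}
Let $Q_t$ be the conditional law of $Y_t$ given $\vc{U}_{S^c}$, and put $\iota_t=\ln(W_{N_t}(Y_t)/Q_t(Y_t))$. Let $\sigma=-\ln P(\vc{U}_S)$, where $P$ is the prior. On the event $\sum_t\iota_t<\sigma-\mu$ we have $P(\vc{U}_S)\prod_tW_{N_t}(Y_t)\leq e^{-\mu}\prod_tQ_t(Y_t)$. For each vector of readings, only one value of $\vc{U}_S$ is decoded correctly. Hence
\begin{equation}\label{eq:spectrum}
\pr(\suc)\leq\pr\Big(\sum_t\iota_t\geq\sigma-\mu\Big)+e^{-\mu}.
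\end{equation}
We have $\ep\sigma\geq\sum_{i\in S}p_iL_i$ and $\Var\,\sigma=O(\mu\ln^2\mu)$. Lemma \ref{lem:pool} gives $|\iota_t|=O(|N_t|+|\lambda_t|)$. Resampling $U_i$ changes it with probability at most $2p_i$ and affects at most $\omega$ terms, while resampling $\xi_t$ affects one term. So the Efron--Stein inequality gives $\Var\sum_t\iota_t=O(\omega^4(\mu+T))=o(\mu^2)$. By \eqref{eq:spectrum} and Chebyshev's inequality, $\ep\sigma\leq\sum_t\ep\iota_t+2\mu$ for large $n$.

Finally $\ep\iota_t=H(Y_t\mid\vc{U}_{S^c})-H(Y_t\mid N_t)$. By Poisson approximation and the uniform continuity of entropy on a finite alphabet, this is $I(\lambda_t,\lambda_t(S))+o(1)$, uniformly in $t$ and $S$.
\end{IEEEproof}

\subsection{Deciding a single item}

Let $\err_i$ be the least probability of error in deciding $U_i$ from the readings and the statuses of all the other items.

\begin{lemma}\label{lem:few}
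For large $n$, $\sum_i\err_i\leq\omega^5+1$.
\end{lemma}

\begin{IEEEproof}
Let $r_i$ be the posterior probability of $\vc{U}$ with its $i$th entry flipped, divided by the posterior probability of $\vc{U}$. Then $\err_i=\ep[U_i\min(r_i,1)]$. Define
$$f_i=U_i\min(r_i,1)\,\vc{1}\{|N_t|\leq\omega\text{ for all }t\ni i\},\qquad X=\sum_if_i,$$
so that $\ep X\geq\sum_i\err_i-o(1)$. The posterior probability of $\vc{U}$ is at most $1/(1+X)$. Therefore, for every $x>0$,
\begin{equation}\label{eq:posterior}
\pr(\suc)\leq\pr(X<x)+1/(1+x).
\end{equation}

Write $i\sim i'$ if $i=i'$ or the two items share a test. Each test contains at most $\omega$ items with $f_i>0$. Resampling $U_{i'}$ changes it with conditional probability at most $U_{i'}+p_{i'}$, and then reduces $X$ by at most $\sum_{i\sim i'}f_i\leq\omega^2$. Resampling $\xi_t$ reduces $X$ by at most $\sum_{i\in t}f_i\leq\omega$. The Efron--Stein inequality gives
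$$\Var X\leq\omega^2\,\ep\sum_if_i\sum_{i'\sim i}(U_{i'}+p_{i'})+\omega^2\,\ep X=O(\omega^4)\,\ep X,$$
because the inner sum is $O(\omega^2)$ whenever $f_i>0$. If $\ep X\geq\omega^5$ along a subsequence, then \eqref{eq:posterior} with $x=\ep X/2$ gives $\pr(\suc)\to0$. This is a contradiction.
\end{IEEEproof}

The next lemma shows that no pattern of overlaps between tests can improve on the Chernoff exponent for independent Poisson pools.

\begin{lemma}\label{lem:local}
Fix constants $\Lambda$ and $D_0$. Call a test \emph{light} if $|\lambda_t|\leq\Lambda$, and \emph{heavy} otherwise. Put $h_i=eC\sum_{\text{heavy }t\ni i}e^{-(1-\rho)|\lambda_t|}$. Uniformly over items $i$ that lie in at most $D_0\ln\mu$ light tests,
$$\err_i\geq p_i\exp\Big(-\max_{0\leq s\leq1}\Big[\sum_{t\ni i}\phi_{g,s}(\lambda_t)-sL_i\Big]-h_i-o(\ln\mu)\Big),$$
where $g$ is the kind of $i$.
\end{lemma}

\begin{IEEEproof}
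We consider only tests containing $i$, and omit the subscripts $i$ and $g$. In this proof $N_t$ counts the defectives in $t$ other than $i$. Let $d$ be the number of light tests, and put
$$m(N)=\min_{0\leq s\leq1}\ p^{1-s}\prod_{t\text{ light}}Z_{N_t}(s).$$
By Lemma \ref{lem:pool}, $m(N)$ is an increasing function of the statuses of the other items.

\emph{Step 1: fixed counts.} We use the tilting argument of \cite{sgb}. Given the counts, let $P_0$ and $P_1$ be the laws of the light readings when $U_i=0$ and $U_i=1$. Let $s$ attain $m(N)$, let $R$ be the law proportional to $P_0^sP_1^{1-s}$, and put $\ell=\ln(pP_1/P_0)$. Then
$$\min(pP_1,P_0)=m(N)\,R\,\min(e^{s\ell},e^{-(1-s)\ell}).$$
By minimality, $\ep_R\ell=0$ if $0<s<1$, $\ep_R\ell\leq0$ if $s=0$, and $\ep_R\ell\geq0$ if $s=1$. In each case the last factor is at least $e^{-|\ell-\ep_R\ell|}$. Since $\Var_R\,\ell\leq B^2d$, Jensen's inequality gives $\sum_y\min(pP_1,P_0)\geq m(N)e^{-B\sqrt d}$.

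\emph{Step 2: heavy tests.} A minimum of products is at least the product of the minima, so each heavy test costs at most a factor $O_{N_t}$. These factors are increasing. By Harris's inequality, Lemma \ref{lem:pool} and \eqref{eq:rho},
\begin{equation}\label{eq:step2}
\err\geq\tfrac12e^{-B\sqrt d}\;\ep\, m(N)\prod_{t\text{ heavy}}\ep\, O_{N_t}\geq\tfrac12e^{-B\sqrt d-h}\;\ep\, m(N).
\end{equation}

\emph{Step 3: nearly independent batches.} Fix $\zeta>0$. We choose a large integer $b$ and then a small $\eta>0$, depending only on $\zeta$ and the channel. Call two light tests \emph{separated} if their common items, other than $i$, have mass less than $\eta$. Remove \emph{batches} of $b$ pairwise separated tests for as long as possible. Let $\mathcal{B}$ be the set of tests removed, and let $\bar s$ minimise
$$\Phi(s)=(1-s)\ln p-\sum_{t\in\mathcal{B}}\phi_s(\lambda_t)\qquad\text{over }[0,1].$$
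For $t\in\mathcal{B}$, let $q_t$ be the law $\Po(\lambda_t)$ reweighted by $Z_k(\bar s)$. Put $\gamma_t(s)=\ep_{k\sim q_t}\ln Z_k(s)$ and $D_t=\gamma_t(\bar s)+\phi_{\bar s}(\lambda_t)\leq B$. The function $(1-s)\ln p+\sum_{t\in\mathcal{B}}\gamma_t(s)$ is convex, and has the same derivative at $\bar s$ as $\Phi$. It is therefore also minimised at $\bar s$, so
\begin{equation}\label{eq:saddle}
(1-s)\ln p+\sum_{t\in\mathcal{B}}\gamma_t(s)\geq\Phi(\bar s)+\sum_{t\in\mathcal{B}}D_t\qquad\text{for all }s\in[0,1].
\end{equation}

For a batch $\beta$, consider the increasing event
$$\mathcal{A}_\beta=\Big\{\sum_{t\in\beta}\big(\ln Z_{N_t}(s)-\gamma_t(s)\big)\geq-\zeta b\ \text{ for all }s\in[0,1]\Big\}.$$
Suppose first that the counts are independent with laws $q_t$. The summands are bounded and uniformly Lipschitz in $s$. For large $b$, Chebyshev's inequality on a finite grid shows that, with probability at least $1/2$, the sum has absolute value at most $\zeta b$ for all $s$. On that event, the likelihood ratio of $\prod_{t\in\beta}\Po(\lambda_t)$ to $\prod_{t\in\beta} q_t$ is at least $\exp(-\sum_{t\in\beta}D_t-\zeta b)$. So for independent Poisson counts, $\mathcal{A}_\beta$ has probability at least half this value, and in particular at least $\frac12e^{-(B+\zeta)b}$.

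The items shared between tests of the batch have mass at most $b^2\eta$. By Poisson approximation, the true counts are within total variation distance $2b^2\eta+O(bp_{\max})$ of independent Poisson counts. We choose $\eta$ so that this is at most $\frac14e^{-(B+\zeta)b}$ for large $n$. Taking $b\geq(\ln4)/\zeta$, we obtain
\begin{equation}\label{eq:batch}
\pr(\mathcal{A}_\beta)\geq\exp\Big(-\sum_{t\in\beta}D_t-2\zeta b\Big).
\end{equation}

\emph{Step 4: the remaining tests.} Among the light tests outside $\mathcal{B}$, take a maximal pairwise separated collection, and call its members \emph{centres}. There are fewer than $b$ centres. Let $\Gamma$ be the set of items other than $i$ that they contain. Then $\Gamma$ has mass at most $b\Lambda$, and every other remaining test contains a subset of $\Gamma$ of mass at least $\eta$.

Let $\pr'$ be obtained by multiplying the probabilities of the items in $\Gamma$ by a constant $v\geq1$. This is possible for large $n$ because $p_{\max}\to0$. Choose $v$ so that $Ce^{-(1-\rho)v\eta}\leq\zeta/2$. By \eqref{eq:rho} and Markov's inequality, the increasing event
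$$\mathcal{A}_0=\Big\{\sum_{t\text{ light},\ t\notin\mathcal{B}}\ln O_{N_t}\geq-\zeta d-Bb\Big\}$$
has $\pr'(\mathcal{A}_0)\geq1/2$. Also $\ep(d\pr'/d\pr)^2\leq\exp(2v^2b\Lambda)$. The Cauchy--Schwarz inequality then gives $\pr(\mathcal{A}_0)\geq\frac14\exp(-2v^2b\Lambda)$, which does not depend on $n$.

\emph{Step 5: conclusion.} Suppose that $\mathcal{A}_0$ and all the $\mathcal{A}_\beta$ occur. Then \eqref{eq:saddle} gives $\ln m(N)\geq\Phi(\bar s)+\sum_{t\in\mathcal{B}}D_t-2\zeta d-Bb$. By Harris's inequality and \eqref{eq:batch}, this happens with probability at least $\exp(-\sum_{t\in\mathcal{B}}D_t-2\zeta d-O(1))$. Hence
$$\ep\, m(N)\geq\exp\big(\Phi(\bar s)-4\zeta d-O(1)\big).$$
Since $\phi\geq0$, we have $\Phi(\bar s)\geq\ln p-\max_s[\sum_{t\ni i}\phi_s(\lambda_t)-sL]$. The lemma follows from \eqref{eq:step2}, because $d\leq D_0\ln\mu$ and $\zeta$ is arbitrary.
\end{IEEEproof}

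\subsection{From a design to a plan}\label{sec:converse}

\begin{proposition}\label{prop:converse}
If $T\leq c\mu\ln\mu$ and $\pr(\suc)$ does not tend to zero, then $c\geq c(\nu)$.
\end{proposition}

\begin{IEEEproof}
Fix a small $\delta>0$. We exclude three sets of items.
\begin{enumerate}
\item We have $\sum_ip_ih_i\leq eCT\sup_{u>\Lambda}ue^{-(1-\rho)u}$, which is at most $\delta^2\mu\ln\mu$ for a large constant $\Lambda$. So the items with $h_i>\delta\ln\mu$ have mass at most $\delta\mu$.
\item The light tests have total load at most $\Lambda T$. With $D_0=c\Lambda/\delta$, the items in more than $D_0\ln\mu$ light tests have mass at most $\delta\mu$.
\item By Lemma \ref{lem:few}, the items with $\err_i>p_i\mu^{\delta-1}$ have mass $o(\mu)$.
\end{enumerate}
Call the other items \emph{good}. By Lemma \ref{lem:local}, for large $n$ each good item has a tilt $s_i$ with
\begin{equation}\label{eq:good}
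\sum_{t\ni i}\phi_{g,s_i}(\lambda_t)\geq(1-3\delta)(1+s_ia_i)\ln\mu.
\end{equation}

Form a plan with one class for each good item $i$, having mass $p_i/\mu$, exponent $a_i$ and tilt $s_i$. Give it one pool type for each test, having weight $1/(\mu\ln\mu)$ and load $p_i$ for each good item $i$ in that test. Omitting the other items from the loads can only increase $\phi$ and $I$, by Lemma \ref{lem:pool}. So \eqref{eq:good} and Lemma \ref{lem:info} show that Lemma \ref{lem:repair} applies, with $3\delta$ in place of $\delta$.

For large $n$, weak convergence gives $\nu_g[x,\infty)\leq\nu_{n,g}[x-\delta,\infty)+\delta/2$ for all $g$ and $x$. The excluded items have mass at most $(2\delta+o(1))\mu$, so the repaired plan covers $\nu$. Hence $c(\nu)\leq c+O(\delta(1+c))$, and we let $\delta\to0$.
\end{IEEEproof}

\subsection{From a plan to a design}\label{sec:design}

Fix $\epsilon>0$, and a feasible plan covering $\nu$ with cost less than $c(\nu)+\epsilon/2$. Apply Lemma \ref{lem:repair} with a small $\delta$, and then multiply all weights by $1+\delta$. The cost is still less than $c(\nu)+\epsilon/2$. Every $\ha_j$ is now positive, and \eqref{eq:R} and \eqref{eq:I} hold with an extra factor $1+\delta$ on the right. Let $J$ be the number of classes. Implied constants may now depend on the plan and on the parameters below.

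For large $n$ we have $\nu_{n,g}[x,\infty)\leq\nu_g[x-\delta,\infty)+\delta/2$ for all $g$ and $x$. For each kind, fill the classes with items greedily, in decreasing order of exponent, giving class $j$ mass at most $\alpha_j\mu$. Rounding loses at most $p_{\max}$ per class. So every item $i$ is placed in a class $j$ of its own kind with $a_i\leq\ha_j$.

By Theorem \ref{thm:edmonds}, there is a probability distribution $(\beta_\pi)$ on orderings of the classes such that, for each $j$,
\begin{equation}\label{eq:orders}
\sum_{\pi,\tau}\beta_\pi c_\tau\big[I(\lambda_\tau,\lambda_\tau(S_j^\pi\cup\{j\}))-I(\lambda_\tau,\lambda_\tau(S_j^\pi))\big]\geq(1+\delta)\alpha_j\ha_j.
\end{equation}
A \emph{family} is a pair $f=(\tau,\pi)$ with $c_f:=\beta_\pi c_\tau>0$. Fix a large integer $m$, and then a much larger integer $K$. Each family has \emph{levels} $\ell=1,\ldots,Jm$. The first $m$ levels belong to the first class in $\pi$, the next $m$ to the second, and so on. A level of class $j$ has \emph{planned load} $(\lambda_{\tau j}/m)e_{g_j}$. Let $x_{f\ell}$ be the total planned load of levels $1,\ldots,\ell$.

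The design is as follows.
\begin{enumerate}
\item Family $f$ has \emph{compartments} numbered $2,\ldots,K+Jm$, each with $\lceil c_f\mu\ln\mu/K\rceil$ tests.
\item Each item independently chooses a uniform \emph{block} $r\in\{1,\ldots,K\}$.
\item Consider an item of class $j$ in block $r$. For each family $f$ and each level $\ell$ of its class, it independently joins a uniformly random set of
$$d_{fj}=\lfloor c_f\lambda_{\tau j}\ln\mu/(\alpha_jm)\rfloor$$
tests in compartment $r+\ell$ of that family. We say that it joins them at level $\ell$.
\end{enumerate}
For large $K$ and $n$ this uses at most $(c(\nu)+\epsilon)\mu\ln\mu$ tests. Each item lies in $O(\ln\mu)$ tests.

The expected number of defectives at each level of each test is at most the planned load. It can be smaller, for example near the ends of the line. The decoder makes up each shortfall with an independent Poisson number of \emph{virtual} defectives, by applying the appropriate kernel to the reading that many times. Since the kernels commute, the effect is the same as if these defectives had been in the pool. From now on counts and readings include them.

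By Chebyshev's inequality, the number of defectives in each class and block is within $o(\mu)$ of its mean. These defectives choose their tests uniformly and independently, apart from a vanishing fraction of avoided repetitions. The Poisson limit for balls in bins therefore gives an event $\mathcal{E}$, of probability $1-o(1)$, with the following property. In every compartment, the empirical law of the counts at the various levels is within $o(1)$, in total variation, of independent Poisson laws with the planned means. By the law of large numbers we may require the same of the counts jointly with the readings. We also have $\ep\sum_t|N_t|^2=O(\mu\ln\mu)$.

We shall use the following observation repeatedly. Fix an item $i$, and condition on its block and on the statuses and tests of all other items, including virtual ones. On $\mathcal{E}$, the counts without $i$ still have the Poisson property, since $i$ lies in only $O(\ln\mu)$ tests. Each successive test of $i$ is within $o(1)$ of uniform on its compartment. So any bounded function of the counts and reading of that test has conditional expectation within $o(1)$ of its value in the ideal Poisson model.

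\subsection{Searching the blocks in turn}

The first stage of the decoder treats blocks $1,\ldots,K$ in order. Let item $i$, of class $j$ and kind $g$, lie in block $r$. Consider a test $t$ that it joins at level $\ell$ in family $f$. The real items at levels above $\ell$ in this test come from blocks before $r$. Let $\hat k_t$ count those that have been declared defective, together with the virtual defectives at levels above $\ell$. The test contributes
$$\ln\frac{V_{x_{f\ell},\hat k_t+e_g}(Y_t)}{V_{x_{f\ell},\hat k_t}(Y_t)}\ \in[-B,B]$$
to the \emph{score} of $i$. We declare $i$ defective if its score is at least $(1+\delta/4)\ha_j\ln\mu$.

\begin{lemma}\label{lem:approx}
For large enough $m$, the first stage makes $o(\mu)$ errors with probability $1-o(1)$.
\end{lemma}

\begin{IEEEproof}
There are boundedly many blocks, so we use induction on $r$. Suppose that the earlier blocks contain $o(\mu)$ errors. Then $\hat k_t$ equals the true count $k_t$ at levels above $\ell$, except in $o(\mu\ln\mu)$ \emph{spoilt} tests.

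The tests chosen by a non-defective item of block $r$ are independent of the readings and of the earlier decisions. For such an item, in the ideal model, $Y_t$ has law $V_{x_{f\ell},k_t}$ given $k_t$. So the exponential of each contribution has conditional mean $1+o(1)$. By Markov's inequality, the item is declared defective with probability at most
$$\mu^{-(1+\delta/4)\ha_j+o(1)}\leq p_i\,\mu^{-\delta\ha_j/4+o(1)}.$$
Summing over $i$ gives $o(\mu)$ false positives.

For a defective item, first use $k_t$ in place of $\hat k_t$. By \eqref{eq:psi}, each contribution has conditional mean $\psi_g(\lambda_\tau,x_{f\ell})+o(1)$. The sum of these means is
$$\frac{\ln\mu}{\alpha_j}\sum_fc_f\sum_{\ell\text{ of class }j}\frac{\lambda_{\tau j}}{m}\,\psi_g(\lambda_\tau,x_{f\ell})+o(\ln\mu).$$
The inner sum is a Riemann sum for the bracket in \eqref{eq:orders}. So for large $m$ the total is at least $(1+\delta/2)\ha_j\ln\mu$. The contributions are bounded, so by Chebyshev's inequality all but $o(\mu)$ defectives score at least $(1+\delta/3)\ha_j\ln\mu$.

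By the Cauchy--Schwarz inequality and the bound on $\sum_t|N_t|^2$, the spoilt tests contain $o(\mu\ln\mu)$ defectives, counted with multiplicity. Each spoilt test alters a score by at most $2B$. So returning to $\hat k_t$ lowers only $o(\mu)$ of these scores by more than $\delta\ha_j\ln\mu/12$.
\end{IEEEproof}

\subsection{Controlling the error probabilities}

The second stage removes the remaining errors. Given a candidate defective set $\mathcal{K}$ and an item $i$ of kind $g$, let $k_t$ count the members of $\mathcal{K}\setminus\{i\}$ and the virtual defectives in test $t$. Put
$$\sigma_i(\mathcal{K})=\sum_{t\ni i}\ln\frac{W_{k_t+e_g}(Y_t)}{W_{k_t}(Y_t)}.$$
Starting from the output of the first stage, the decoder replaces $\mathcal{K}$ by $\{i:\sigma_i(\mathcal{K})\geq L_i\}$, and does so $\lceil\log_2n\rceil+1$ times. Let $\mathcal{K}_*$ be the true defective set.

\begin{lemma}\label{lem:margin}
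With probability $1-o(1)$, we have $\sigma_i(\mathcal{K}_*)-L_i\geq\frac\delta2\ln\mu$ for every defective $i$, and $\sigma_i(\mathcal{K}_*)-L_i\leq-\frac\delta2\ln\mu$ for every other $i$.
\end{lemma}

\begin{IEEEproof}
Let $i$ be in class $j$. Write $s=s_j$, $\sigma=\sigma_i(\mathcal{K}_*)$, and condition as at the end of Section \ref{sec:design}. Given the counts, $\ep[e^{-s\sigma}\mid U_i=1]$ and $\ep[e^{(1-s)\sigma}\mid U_i=0]$ both equal $\prod_{t\ni i}Z_{k_t,g}(s)$. Averaging over the tests of $i$ and using \eqref{eq:R}, both are at most
$$\exp\Big(-\sum_fm\,d_{fj}\,\phi_{g,s}(\lambda_\tau)+o(\ln\mu)\Big)\leq e^{-sL_i}\mu^{-1-\delta+o(1)}.$$
By Markov's inequality, the probability that $\mathcal{E}$ holds and item $i$ violates the claim is at most $p_i\mu^{-1-\delta/2+o(1)}$. The sum over $i$ tends to zero.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Part 1 of Definition \ref{def:threshold} is Proposition \ref{prop:converse}. For part 2 we use an expansion argument, as in \cite{sipser,cghl}.

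Define the \emph{excess} of a set $E$ of items to be $\sum_t(|t\cap E|-1)_+$, and put $\gamma=\delta/(64B)$. Let $1\leq|E|\leq\kappa\mu$, where $\kappa$ is a small constant. Expose the $O(|E|\ln\mu)$ choices of tests by members of $E$ one at a time. Each repeats an earlier test with probability $O(\kappa)$. So the excess is at least $\gamma|E|\ln\mu$ with probability at most
$$2^{O(|E|\ln\mu)}\,O(\kappa)^{\gamma|E|\ln\mu}.$$
Since $\mu\geq n^\theta$, this is at most $n^{-2|E|}$ for small enough $\kappa$. By a union bound, with probability $1-o(1)$ every such set has excess less than $\gamma|E|\ln\mu$. Assume this, and the conclusions of Lemmas \ref{lem:approx} and \ref{lem:margin}.

Let $E_0$ and $E_1$ be the sets of errors before and after one replacement, with $|E_0|\leq\kappa\mu/2$. By Lemma \ref{lem:margin}, each $i\in E_1$ lies in at least $\delta\ln\mu/(4B)$ tests that contain a member of $E_0\setminus\{i\}$. In particular $E_1$ is empty if $E_0$ is. Suppose that $|E_1|>|E_0|/2>0$. Choose $E'\subseteq E_1$ with $|E_0|/2<|E'|\leq|E_0|$, and put $E=E_0\cup E'$. The excess of $E$ is at least half the number of incidences between $E$ and tests that meet $E$ twice or more. It is therefore at least
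$$\frac{\delta|E'|\ln\mu}{8B}\geq\frac{\delta|E|\ln\mu}{32B}>\gamma|E|\ln\mu,$$
a contradiction. So each replacement at least halves the number of errors, and the decoder outputs $\mathcal{K}_*$.

The decoder makes $O(\ln n)$ passes over $O(n\ln n)$ incidences. Each likelihood ratio takes $O(\ln n)$ operations by repeated squaring of the kernels. Averaging over the random design gives a deterministic design with the same guarantee.
\end{IEEEproof}

\section{Results}

We now evaluate $c(\nu)$ more explicitly. Throughout this section $G=1$, and we omit the kind from the notation. When all the probabilities are fairly large, the threshold is a sum of separate costs for the items.

\begin{proposition}\label{prop:dense}
Let $\chi(a)=\inf_{\lambda,s}(1+sa)/(\lambda\phi_s(\lambda))$. Then $c(\nu)\geq\max\{\bar a/C_*,\int\chi\,d\nu\}$. There is an $a_0>0$, depending only on the channel, such that $c(\nu)=\int\chi\,d\nu$ whenever $\nu$ is supported on $[0,a_0]$.
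\end{proposition}

\begin{IEEEproof}
Taking $S$ to be all the classes in \eqref{eq:I} gives the first bound. Inequality \eqref{eq:R} gives $\sum_\tau c_\tau\lambda_{\tau j}/\lambda_\tau\geq\alpha_j\chi(\ha_j)$, where we omit types of load zero. Summing over $j$ gives the second bound, since $\chi$ is non-decreasing.

The product $\lambda\phi_s(\lambda)$ tends to zero, uniformly in $s$, as $\lambda\to0$ or $\lambda\to\infty$. So for $a\leq1$ the infimum is attained with $\lambda$ in a fixed compact subset of $(0,\infty)$, on which $I(\lambda,\lambda)$ is bounded below. Hence there is an $a_0>0$ such that $\chi(a)I(\lambda,\lambda)\geq a$ at the minimiser whenever $a\leq2a_0$. Round the exponents up to a fine grid. Give each resulting class its own pool type, with weight $\alpha_j\chi(\ha_j)$ and the minimising load and tilt. This plan is feasible. Its cost tends to $\int\chi\,d\nu$ as the grid is refined, because $\chi$ is continuous.
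\end{IEEEproof}

Now suppose that $I(\lambda,\lambda)$ has a unique maximiser $\lambda_*$. Define
$$\Delta(a)=\min_{0<s<1}\frac{1+sa}{\phi_s(\lambda_*)},\qquad r(a)=\frac{a}{\Delta(a)}.$$
Thus $\Delta(a)\ln\mu$ is the least number of pools of load $\lambda_*$ that \eqref{eq:R} allows for an item of exponent $a$. Both $\Delta$ and $r$ are continuous and strictly increasing.

\begin{theorem}\label{thm:criterion}
Let $G=1$ and $\bar a>0$, and let the maximiser $\lambda_*$ be unique. Put $c_0=\bar a/C_*$ and $y(x)=\lambda_*-c_0^{-1}\int_{[0,x)}\Delta\,d\nu$. Then $c(\nu)=c_0$ if and only if, for all $x\geq0$,
\begin{equation}\label{eq:criterion}
y(x)\geq0\qquad\text{and}\qquad c_0\,I(\lambda_*,y(x))\geq\int_{[x,\infty)}a\,d\nu.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Assume \eqref{eq:criterion}. Choose $u\geq0$ so that $d(a)=\max\{\Delta(a),ua\}$ satisfies $\int d\,d\nu=c_0\lambda_*$. Let $\Psi(z)$ be the maximum of $\int f(a)\,a\,d\nu$ over functions $0\leq f\leq1$ with $\int f\,d\,d\nu=z$. We claim that $\Psi(z)\leq c_0I(\lambda_*,z/c_0)$.

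Since $a/d(a)$ is non-decreasing, the maximum takes the largest exponents first. So $\Psi$ is linear while these exponents lie in $\{ua\geq\Delta(a)\}$, and also across each atom of $\nu$. Any other $z>0$, and any non-zero endpoint of a maximal stretch of either sort, corresponds to a set $[x,\infty)$ or $(x,\infty)$ outside which $d=\Delta$. There the claim is \eqref{eq:criterion} or a limit of it. Concavity of $I(\lambda_*,\cdot)$ extends the claim across the linear stretches.

Now split $[0,A]$ into cells of length at most $\delta$, and use one pool type of weight $c_0$. Each cell of positive measure gives a class. Its mass is the measure of the cell, its exponent $\ha_j$ is the left endpoint, and its tilt attains $\Delta(\ha_j)$. Its load is the integral of $d/c_0$ over the cell. The claim shows that this plan is feasible, and Lemma \ref{lem:repair} gives $c(\nu)\leq c_0+O(\delta)$. With Proposition \ref{prop:dense}, this gives $c(\nu)=c_0$.

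Conversely, take feasible plans covering $\nu$ whose costs tend to $c_0$. We may assume that all $\ha_j\leq A$. Taking $S$ to be all the classes shows that all but $o(1)$ of the weight lies on types with $\lambda_\tau=\lambda_*+o(1)$. Discard the other types, and rescale the remaining loads so that $\lambda_\tau=\lambda_*$. Both $I$ and $\lambda\phi_s(\lambda)$ are bounded and continuous. So this changes each inequality \eqref{eq:I} by $o(1)$, and the inequalities \eqref{eq:R} by amounts $\varepsilon_j$ with $\sum_j\varepsilon_j=o(1)$. The numbers $z_j=\sum_\tau c_\tau\lambda_{\tau j}$ then satisfy $z_j\geq\Delta(\ha_j)(\alpha_j-\varepsilon_j)$ and $\sum_jz_j=c_0\lambda_*+o(1)$. This gives $y(x)\geq0$.

Given $x$, choose fractions $f_j\in[0,1]$ that select mass $\nu[x,\infty)$ from the classes of highest exponent. Since the plan covers $\nu$,
$$\sum_jf_j\alpha_j\ha_j\geq\int_{[x,\infty)}a\,d\nu,\qquad\sum_j(1-f_j)z_j\geq\int_{[0,x)}\Delta\,d\nu-o(1).$$
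Average \eqref{eq:I} over a random set $S$ that contains $j$ with probability $f_j$. Apply Jensen's inequality over $S$ and over $\tau$. Since $I(\lambda_*,\cdot)$ is concave and non-decreasing, \eqref{eq:criterion} follows in the limit.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:main}]
We first check that
\begin{equation}\label{eq:order}
0<\psi(\lambda_*,\lambda_*)<C_*/\lambda_*<\psi(\lambda_*,0).
\end{equation}
The first inequality holds because $V_{\lambda,1}-V_{\lambda,0}=(W_1-W_0)e^{\lambda(M-{\rm Id})}\neq0$. The middle quantity is the average of the continuous non-increasing function $\psi(\lambda_*,\cdot)$ over $[0,\lambda_*]$. If this function were constant, equality in the log-sum inequality would make $W_{k+1}(y)/W_k(y)$ independent of $k$ for each $y$. This ratio exceeds $1$ for some $y$, so $W_k(y)$ would be unbounded. This proves \eqref{eq:order}.

The function $\phi_s(\lambda_*)$ is concave in $s$, vanishes at $s=0$, and has slope $\psi(\lambda_*,0)$ there. So $r(a)$ increases from $0$ to $\psi(\lambda_*,0)$. We may therefore define $a_{\rm lo}<a_{\rm hi}$ by
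$$r(a_{\rm lo})=\psi(\lambda_*,\lambda_*),\qquad r(a_{\rm hi})=C_*/\lambda_*.$$

For part 1, round the exponents up to a fine grid. Give each class its own pool type, of load $\lambda_*$ and weight $\alpha_j\ha_j/C_*$. This is feasible because $r(\ha_j)\geq C_*/\lambda_*$.

For part 2, take $x=a_{\rm lo}$. If $y(x)\geq0$, concavity gives
$$c_0I(\lambda_*,y(x))\leq\bar a-\psi(\lambda_*,\lambda_*)\int_{[0,x)}\Delta\,d\nu<\bar a-\int_{[0,x)}a\,d\nu,$$
so \eqref{eq:criterion} fails.

For part 3, \eqref{eq:criterion} is trivial when $x\leq a'$. When $x>a''$ it holds for small $\alpha$, because $r(a'')>C_*/\lambda_*$. When $a'<x\leq a''$ we have
$$c_0I(\lambda_*,y(x))=\bar a-\alpha\Delta(a')\psi(\lambda_*,\lambda_*)+o(\alpha).$$
This exceeds $\bar a-\alpha a'$ for small $\alpha$, because $a'>a_{\rm lo}$. So the capacity is $C_*$. On the other hand, the profile $\delta_{a'}$ violates $y\geq0$ for $x>a'$, so $c(\delta_{a'})>a'/C_*$. Apply Theorem \ref{thm:main} to each group. Separate pools need at least $(\alpha c(\delta_{a'})+(1-\alpha)a''/C_*-o(1))\mu\ln\mu$ tests, and this constant exceeds $c_0$.
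\end{IEEEproof}

As an example, suppose that each binary outcome is flipped with probability $q$. Then $\lambda_*=\ln2$ and $\psi(\lambda_*,\lambda_*)=C_*=\ln2+q\ln q+(1-q)\ln(1-q)$, while
$$\phi_s(\lambda_*)=-\ln\frac{1+q^s(1-q)^{1-s}+q^{1-s}(1-q)^s}{2}.$$
The solution of $r(a)=v$ is $a=v/\max_s(\phi_s(\lambda_*)-vs)$. For $q=0.05$ this gives $a_{\rm lo}\approx3.8$ and $a_{\rm hi}\approx10.1$.

Identical items with $\mu=n^\theta$ attain the Shannon bound exactly when $(1-\theta)/\theta\geq a_{\rm hi}$. By contrast, consider the Zipf prior $p_i=k/(i+k\ln k)$ with $k=n^\theta$ and $0<\theta<1$. Its profile is uniform on $[0,(1-\theta)/\theta]$. By Corollary \ref{cor:main}, it does not attain the Shannon bound for any $\theta$.

\section{Discussion}

We have found the strong capacity of noisy non-adaptive group testing with non-identical items, under Conditions \ref{cond:channel} and \ref{cond:prior}. Only two obstructions matter: the information available about each set of classes, and the reliability with which a single item can be decided. Every design is subject to both, and any plan that respects both can be realised with fast decoding.

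Our assumptions exclude noiseless and one-sided channels, probabilities that stay bounded away from zero, and values of $\mu$ smaller than every power of $n$. They also exclude threshold tests, for which an extra defective in a pool can make another item easier to detect. The results are asymptotic, and we have not tried to make the design efficient at moderate $n$.

Outside the cases treated in Section IV, the threshold is given by a linear programme rather than in closed form. It would be useful to know how many different pool loads an optimal plan needs. It would also be interesting to allow dependence between items, such as the Markov structure suggested in \cite{kjp}.

\end{document}
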